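# A Smoothed Q-Learning Algorithm That Asymptotically Dominates Q-Learning with Discrete Tailoring Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding and smoothing reduce the bias of Q-learning at exceptional laws, but they can make it much worse at nearby laws. We show that this trade-off can be avoided. We consider two-stage regimes with binary treatments whose second-stage tailoring variables define finitely many strata. For any given first-stage contrast we construct a smoothed estimator whose asymptotic mean squared error never exceeds that of Q-learning, under regularity conditions that leave the second-stage effects unrestricted. The inequality is strict when at least two strata entering the contrast have effects of order $n^{-1/2}$ or less. This gain is tiny, but it pays for a large bias correction. If the number $m$ of strata is large, their weights are not too small, and the correlations between their estimated effects stay away from $\pm1$, the corrected estimator still dominates Q-learning. In a balanced trial it lowers the worst-case normalized risk from order $m$ to the minimax order $m/\log m$. When exactly one first-stage arm has no second-stage effects, it lowers the risk from order $m$ to $O(m^\epsilon)$. In the Gaussian limit experiment, dominance extends to every homogeneous piecewise linear functional that is not linear on a half-space. With a single tie it can fail.

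Keywords: admissibility; exceptional law; higher-order kernel; local alternatives; maximization bias

## 1 Introduction

A dynamic treatment regime (DTR) uses a patient's accumulating history to select a treatment at each stage. Q-learning estimates the optimal DTR by regressions run backward in time, each on the maximized fit from the following stage. When some patients have no second-stage treatment effect, the law is called exceptional. The maximization then gives the first-stage estimator a bias of the same order as its standard error (Robins, 2004). Hirano and Porter (2012) show that no estimator is locally asymptotically unbiased at such a point.

Several modifications aim to reduce this bias. Moodie and Richardson (2010) and Chakraborty et al. (2010) threshold the estimated second-stage effects, and Song et al. (2015) penalize them. Fan et al. (2018) follow Horowitz (1992) and replace the indicator inside the maximum by a smooth distribution function. They report favorable mean squared error (MSE) across their simulation designs. Whitehouse et al. (2026) develop related smoothing for the optimal value. The guarantees for these methods concern a fixed law. Under local alternatives, Laber et al. (2014) show that thresholding can be arbitrarily worse than Q-learning, and Remark 1 below shows the same for conventional smoothing. This leaves a basic question open: can any modification improve substantially on Q-learning near exceptional laws without being worse somewhere else?

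This paper gives a positive answer for two-stage problems with discrete second-stage tailoring variables. We first take the smoothed estimator of Fan et al. (2018), with a particular fourth-order kernel and a bandwidth that depends on how close a *second* stratum is to a tie. Theorem 1 shows that this estimator dominates Q-learning in asymptotic MSE and gives an explicit lower bound on the gain. We then subtract an estimate of the maximization bias, but only when the data make it nearly certain that doing so helps. The gain from smoothing covers the expected loss from the rare mistakes. Theorem 2 shows that, with many strata and under conditions on their weights and correlations, dominance is preserved while the risk can fall by an unbounded factor. To our knowledge, no earlier estimator has been shown to dominate Q-learning.

The ingredients have precedents. The problem with one tie includes estimating the larger of two normal means (Blumenthal and Cohen, 1968). Complete class theorems (Sacks, 1963; Brown, 1971) often show that a non-smooth estimator is inadmissible, without supplying an improvement or measuring it. In our problem non-smoothness alone is not enough, as Theorem 4 shows. Improving an estimator by a small perturbation near its kink is an idea of Shao and Strawderman (1994). Estimating absolute values through unbiased estimates of an approximation is due to Lepski et al. (1999) and Cai and Low (2011); see also Zhou et al. (2021) and, for linear bandits, Meisami (2026). The results of those four papers are worst-case bounds. Ours compare with the plug-in estimator at every parameter value and allow correlated strata.

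Section 2 presents the set-up and the algorithms, and Section 3 gives the dominance results. Section 4 treats more general regimes and the single tie. Section 5 concludes, and Appendix A contains the proofs.

Throughout, $x_+=\max(x,0)$, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard normal density in the dimension of its argument. The constants $c$ and $C$ are positive and may change between lines.

## 2 The Basic Set-up and Three Q-learning Algorithms

We observe $n$ independent trajectories with treatments $A_t\in\{0,1\}$ and outcomes $Y_t$, $t=1,2$. As in Fan et al. (2018), the working Q-function at stage $t$ is $B_t'\beta_t$, where $B_t=(H_{t0}',A_tH_{t1}')'$ and $H_{t0},H_{t1}$ are features of the history. The tailoring vector $H_{21}$ takes values $v_1,\dots,v_{\bar m}$, which we call strata. The other features may be continuous.

### 2.1 The Q-learning Algorithm

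Let $\beta_2=(\beta_{20}',\beta_{21}')'$ be the population regression coefficient of $Y_2$ on $B_2$. Let $\beta_1$ be that of $Y_1+H_{20}'\beta_{20}+(H_{21}'\beta_{21})_+$ on $B_1$. The target is $\psi=\mathbf c'\beta_1$ for a given vector $\mathbf c$.

**Step 1.** Regress $Y_2$ on $B_2$ to obtain $\hat\beta_2$.

**Step 2.** Regress $Y_1+H_{20}'\hat\beta_{20}+(H_{21}'\hat\beta_{21})_+$ on $B_1$ to obtain $\hat\beta_1$, and set $\hat\psi_q=\mathbf c'\hat\beta_1$.

With $\Pi=\mathbf c'(\mathbb E B_1B_1')^{-1}B_1$, define
$$
\ell=\mathbb E[\Pi(Y_1+H_{20}'\beta_{20}+H_{21}'\beta_{21}/2)],\qquad
\omega_j=\tfrac12\mathbb E[\Pi\,1\{H_{21}=v_j\}].
$$
Since $x_+=(x+|x|)/2$,
$$
\psi=\ell+\sum_{j\le\bar m}\omega_j|v_j'\beta_{21}|. \tag{2.1}
$$
The estimator $\hat\psi_q$ is (2.1) evaluated at the sample analogue $\hat\vartheta$ of $\vartheta=(\ell,\omega,\beta_{21})$. This analogue is a smooth function of sample means. Let $\Omega$ be its asymptotic covariance matrix, and let $\Sigma$ be the block for $\beta_{21}$.

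Label the strata with $\omega_j\ne0$ as $1,\dots,m$, and suppose $m\ge2$. For these strata put
$$
\sigma_j^2=v_j'\Sigma v_j,\qquad \rho_{jl}=\frac{v_j'\Sigma v_l}{\sigma_j\sigma_l},\qquad w_j=\omega_j\sigma_j,\qquad w_*=\min_j|w_j|.
$$
Let $\sigma_0^2$ be the asymptotic variance of $\hat\ell+\sum_{j\le\bar m}\hat\omega_j|v_j'\beta_{21}|$, and set
$$
\mu=\max_{j\ne l}|\rho_{jl}|,\qquad L=\sigma_0+\lambda_{\max}(\rho)^{1/2}\|w\|,\qquad N=\frac{mL}{w_*},\qquad \Lambda=\frac{1000N}{(1-\mu)^2}. \tag{2.2}
$$
The algorithms below retain the strata with $|\hat\omega_j|\ge n^{-1/4}$ and use plug-in estimates of all these constants. If fewer than two strata are retained, they return $\hat\psi_q$.

### 2.2 A Smoothed Q-learning Algorithm

Define $K$ by $K(-x)=1-K(x)$ and
$$
K(x)=1-\tfrac12(1-x)_+^2(1-20x+35x^2),\qquad x\ge0. \tag{2.3}
$$
Its derivative is a continuous fourth-order kernel. Let $z_j=\sqrt n\,v_j'\hat\beta_{21}/\sigma_j$ be the $t$-statistic of stratum $j$, and put
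$$
r_j=\min_{l\ne j}\frac{|z_l-\rho_{jl}z_j|}{(1-\rho_{jl}^2)^{1/2}},\qquad
\eta_j=\frac{r_j}{\Lambda^4(1+r_j)^4},\qquad \alpha_j=\frac{\sigma_j\eta_j}{\sqrt n}. \tag{2.4}
$$

**Step 2\*.** In each retained stratum with $\alpha_j>0$, replace $(v_j'\hat\beta_{21})_+$ in Step 2 by $(v_j'\hat\beta_{21})K(v_j'\hat\beta_{21}/\alpha_j)$. Call the resulting estimator $\hat\psi_s$.

### 2.3 A Bias-corrected Algorithm

If $Z\sim N(0,1)$, the bias of $|t+Z|$ as an estimator of $|t|$ is
$$
b(t)=2\varphi(t)M(t),\qquad M(t)=\int_0^\infty xe^{-|t|x-x^2/2}\,dx .
$$
We need a nearly unbiased estimator of $b(t)$. Fix $\epsilon\in(0,1)$, and let $\lambda=\epsilon\sqrt{\log m}/20$ and $T=2\sqrt{\log m}$. Let $J$ be the probability density proportional to $\{\sin(x/6)/x\}^6$. Define
$$
M_\lambda(t)=\int M(t-x/\lambda)J(x)\,dx,\qquad
F(t)=2\varphi(t)M_\lambda(t)\frac{M(0)}{M_\lambda(0)},\qquad \theta=\sup_t\left|\frac{F(t)}{b(t)}-1\right|,
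$$
and, with $\tilde F(s)=\int F(t)e^{-ist}dt$,
$$
q(x)=\frac1{2\pi}\int_{-T}^T\tilde F(s)e^{s^2/2+isx}\,ds. \tag{2.5}
$$
The distance from $z$ to the nearest double tie is
$$
D(z)=\min_{j\ne l}\left(\frac{z_j^2-2\rho_{jl}z_jz_l+z_l^2}{1-\rho_{jl}^2}\right)^{1/2}.
$$

**Step 3.** With $\tau=Lm^{\epsilon/4}$ and $\zeta(x)=\min(1,x_+)$, compute
$$
\hat S=\sum_jw_jq(z_j),\qquad \hat S_+=\sum_j|w_j|q(z_j),\qquad \Gamma=2\theta|\hat S_+|+5\tau,
$$
$$
\xi=\zeta(|\hat S|/\Gamma-2)\,\zeta(3-D(z)),\qquad \hat\psi_c=\hat\psi_s-\xi\hat S/\sqrt n. \tag{2.6}
$$

## 3 Asymptotic Theory for the Smoothed Q-learning Algorithms

### 3.1 A Gaussian Formulation

We let the law $P_n$ vary with $n$ and attach the subscript $n$ to its parameters.

**Assumption A1.** The vectors $v_1,\dots,v_{\bar m}$ are fixed and distinct, and each has first coordinate one.

**Assumption A2.** (i) $\vartheta_n\to\vartheta$, $\sqrt n(\hat\vartheta-\vartheta_n)\Rightarrow N(0,\Omega)$, $\hat\Omega$ is consistent for $\Omega$, and $\Sigma$ is nonsingular.

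(ii) If $\omega_j=0$, then $\omega_{nj}=O(n^{-1/2})$.

(iii) For $j\le m$, $t_{nj}=\sqrt n\,v_j'\beta_{21,n}/\sigma_j$ converges to some $t_j\in[-\infty,\infty]$.

A1 says that the tailoring vector contains an intercept. Together with A2(i), it gives $\mu<1$. A2(i) holds under the usual moment and rank conditions for least squares, whether or not the law is exceptional. A2(ii) allows zero weights to be identified. A2(iii) always holds along a subsequence, so the treatment effects may approach zero at any rate.

We read $|t+x|-|t|$ as $\pm x$ when $t=\pm\infty$, and we set $b(\pm\infty)=q(\pm\infty)=0$. Note that $D(t)<\infty$ exactly when at least two of the $t_j$ are finite. Let
$$
\chi(x)=2\{xK(x)-x_+\}=-|x|(1-|x|)_+^2(1-20|x|+35x^2).
$$

**Lemma 1** *Suppose that A1–A2 hold and $m\ge2$. There are unit vectors $u_j$ with $u_j'u_l=\rho_{jl}$, a vector $a$ with $\|a\|=\sigma_0$, and a standard normal vector $Z$ with the following property. The errors $\sqrt n(\hat\psi-\psi_n)$ of $\hat\psi_q$, $\hat\psi_s$ and $\hat\psi_c$ converge in distribution to*
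$$
e_q=a'Z+\sum_jw_j(|t_j+u_j'Z|-|t_j|),\qquad
e_s=e_q+\sum_jw_j\eta_j\chi(z_j/\eta_j),\qquad e_c=e_s-\xi\hat S,
$$
*where (2.4) and (2.6) are evaluated at $z_j=t_j+u_j'Z$. A summand with $\eta_j=0$ is zero.*

We write $\mathrm{AMSE}(\hat\psi)$ for the second moment of the limiting error.

### 3.2 Dominance

**Theorem 1** *Suppose that A1–A2 hold and $m\ge2$. With $D=D(t)$, let*
$$
G=w_*^2\max(\Lambda,D)^{-28}\exp\{-(1+\mu)D^2/4\}.
$$
*Then $\mathrm{AMSE}(\hat\psi_s)\le\mathrm{AMSE}(\hat\psi_q)-G$. In particular, $\hat\psi_s$ is never asymptotically worse than Q-learning, and it is strictly better whenever at least two of the $t_j$ are finite.*

**Remark 1** Conventional smoothing does not have this property. Take a compactly supported continuous distribution function $K_0$ and a bandwidth with $\alpha\to0$ and $\sqrt n\alpha\to\infty$, such as the choice $\alpha\propto n^{-2/5}$ of Fan et al. (2018). Suppose $v_1'\beta_{21,n}=x\alpha$ with $x>0$ and $K_0(x)<1$, while the other effects stay away from zero. The smoothed estimator then differs from $\hat\psi_q$ by $-2\omega_1x\{1-K_0(x)\}\alpha\{1+o_P(1)\}$, so its normalized error diverges.

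### 3.3 The Size of the Improvement

The bound $G$ is numerically negligible. Its value lies in how it decays: only polynomially in $\Lambda$, and more slowly in $D$ than the probability that the data show a near double tie. This is what allows Step 3 to be added without losing dominance.

The asymptotic bias of Q-learning is $S=\sum_jw_jb(t_j)$, so $\mathrm{AMSE}(\hat\psi_q)\ge S^2$. Put
$$
S_+=\sum_j|w_j|b(t_j),\qquad S_*=\sum_{j:\,t_j\ne0}|w_j|b(t_j).
$$

**Theorem 2** *Fix $\epsilon,\mu_0\in(0,1)$ and $p\ge1$. There are constants $m_0$ and $C$, depending only on these numbers, for which the following holds. Suppose that A1–A2 hold, $m\ge m_0$, $\mu\le\mu_0$ and $N\le m^p$. Then*

*(i) $\mathrm{AMSE}(\hat\psi_c)\le\mathrm{AMSE}(\hat\psi_q)-G/2$;*

*(ii) $\mathrm{AMSE}(\hat\psi_c)\le C(m^\epsilon L^2+S_+^2/\log m)$;*

*(iii) if $|S|\ge S_+/2$, then $\mathrm{AMSE}(\hat\psi_c)\le C(m^\epsilon L^2+S_*^2/\log m)$.*

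The condition in (iii) says that the biases from different strata do not largely cancel. At every such parameter, the squared-bias part of the risk is reduced by a factor of order $\log m$, up to the term $m^\epsilon L^2$. Strata with $t_j=0$ do not contribute to $S_*$ at all.

### 3.4 A Balanced Trial

Suppose both treatments are randomized with probability $1/2$, $B_1=(1,A_1)'$, and $\psi$ is the coefficient of $A_1$. Let each first-stage arm contain $m/2$ equally likely strata. Let the second-stage model be saturated with unit error variance, and let $\sigma_0$ be bounded as $m$ grows. Then $\mu=0$, $w_j=\pm2/\sqrt m$, $L=\sigma_0+2$ and $N=O(m^{3/2})$.

Consider a law with no second-stage effect in one arm and fixed nonzero effects in the other, as in Designs 4 and 5 of Fan et al. (2018). Here $S^2=S_+^2=2m/\pi$ and $S_*=0$. At every parameter, $S_+^2\le8m/\pi$. Theorem 2 gives the following comparison for large $m$.

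| AMSE | Q-learning | $\hat\psi_c$ |
|---|---|---|
| At this exceptional law | at least $2m/\pi$ | $O(m^\epsilon)$ |
| Worst case over $t$ | at least $2m/\pi$ | $O(m/\log m)$ |
| At any $t$ | | no larger than for Q-learning |

**Remark 2** The order $m/\log m$ cannot be improved in the Gaussian experiment. Cai and Low (2011) show that the minimax MSE for $k^{-1}\sum_{j\le k}|t_j|$ over $t\in\mathbb R^k$, given one $N(t,I_k)$ observation, is of order $1/\log k$. Apply this with $k=m/2$ to one arm, holding the other arm fixed. The linear part of the target can be estimated with variance $\sigma_0^2=O(1)$ and does not affect the bound.

**Remark 3** The bounds are exact in finite samples in the following setting. Suppose the second-stage linear model holds with independent normal errors of known variance, conditionally on all the other variables. Take as target the Step 2 coefficient computed with the true $\beta_2$, and compute the constants in (2.2) from the conditional covariance, retaining all nonzero weights. The errors then have exactly the form in Lemma 1. Each distinct observed value of $H_{21}$ is a stratum, so this version allows continuous tailoring variables.

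## 4 More General Regimes and the Single Tie

In this section we observe $X\sim N(h,I_k)$ and estimate $g(h)$ under squared error loss. The plug-in estimator $g(X)$ plays the role of Q-learning. With finitely many states and treatments, the local form of a Q-learning parameter is a homogeneous piecewise linear $g$, for any number of stages.

**Theorem 3** *Let $g$ be continuous, and linear on each cell of a finite arrangement of hyperplanes through the origin. Suppose that $g$ is not linear on any half-space $\{x:v'x>0\}$, $v\ne0$. Then there is a bounded function $f$, given in the proof, such that $g(X)+f(X)$ has strictly smaller MSE than $g(X)$ at every $h$.*

For an optimal value, $g(h)=\max_\pi a_\pi'h$, where $\pi$ ranges over the tied optimal regimes. If this function equals $a_0'h$ on $\{v'h>0\}$, every $a_\pi-a_0$ must be a multiple of $v$. Theorem 3 therefore applies whenever the points $a_\pi$ are not collinear. The collinear case has at most a single tie.

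**Theorem 4** *Let $g(h)=a'h+w|u'h|$, where $\|u\|=1$ and $w\ne0$.*

*(i) If $|a'u|\ne|w|$, an estimator given in the proof has strictly smaller MSE than $g(X)$ at every $h$.*

*(ii) If $a=\pm wu$, then $g(X)$ is admissible.*

Part (ii) says that $X_+$ is admissible for $h_+$ on the real line, although it is not smooth. Thus strict dominance in Theorem 1 cannot be extended to all problems with one tie. We have not settled the remaining case, in which $|a'u|=|w|$ and $a$ is not parallel to $u$.

## 5 Concluding Remarks

With discrete tailoring variables, the maximization bias of two-stage Q-learning can be reduced without increasing the asymptotic MSE anywhere. Smoothing supplies a small gain that decays slowly, and this gain covers the occasional failures of a much larger correction. In a balanced trial with many strata, one estimator both dominates Q-learning and attains the minimax rate.

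The results concern point estimation and do not provide Wald intervals. Our constants are conservative, and we do not claim an appreciable gain when $m$ is small. Theorem 3 treats $g$ as known, and a multi-stage algorithm that estimates its geometry remains to be developed.

## A Proofs of the Main Results

**Proof of Lemma 1** By A2(i)–(ii), with probability tending to one the retained strata are exactly $1,\dots,m$, and the estimated constants are consistent. By (2.1), $\sqrt n(\hat\psi_q-\psi_n)$ equals
$$
\sqrt n(\hat\ell-\ell_n)+\sum_{j\le\bar m}\sqrt n(\hat\omega_j-\omega_{nj})|v_j'\hat\beta_{21}|
+\sum_{j\le\bar m}\omega_{nj}\sqrt n\,(|v_j'\hat\beta_{21}|-|v_j'\beta_{21,n}|).
$$
The sum of the first two terms and the vector $\Sigma^{-1/2}\sqrt n(\hat\beta_{21}-\beta_{21,n})$ are jointly asymptotically normal. Their limits can be represented as $a'Z$ and all but the last coordinate of $Z$. Take $u_j=(v_j'\Sigma^{1/2}/\sigma_j,\,0)'$. This gives $e_q$, jointly with $z_j\Rightarrow t_j+u_j'Z$ in $[-\infty,\infty]$.

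Step 2\* adds $\sum_jw_j\eta_j\chi(z_j/\eta_j)$ to the normalized error, and Step 3 subtracts $\xi\hat S$. Both are continuous in the constants and in $z\in[-\infty,\infty]^m$. To see this, note that the $j$th summand vanishes for $|z_j|\ge\Lambda^{-4}$, that $\eta_j\to0$ as $r_j\to0$ or $\infty$, and that $q$ vanishes at infinity by the Riemann–Lebesgue lemma. The continuous mapping theorem completes the proof. ∎

By (2.2), $|w_j|\le L$ and
$$
\|a\|+\Big\|\sum_js_jw_ju_j\Big\|\le L\qquad\text{whenever all }|s_j|\le1. \tag{A.1}
$$
The function $\chi$ is even, is supported on $[-1,1]$, and satisfies $|\chi|\le3$. Direct integration gives
$$
\int\chi=0,\qquad \int|x|\chi=-\frac1{15},\qquad \int\chi^2=\frac{221}{3465}<\frac1{15}. \tag{A.2}
$$
The next lemma evaluates the change in risk along a segment crossing a kink.

**Lemma 2** *Let $g$ be $L$-Lipschitz, $\|u\|=1$, $0<\eta\le1$ and $w\ne0$. Suppose $g(y+su)=g(y)+\gamma s+w|s|$ for $|s|\le\eta$. Put $f(s)=w\eta\chi(s/\eta)$ and $d=\|y-h\|$. Then*
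$$
\int\big[f(s)^2+2f(s)\{g(y+su)-g(h)\}\big]\varphi(y+su-h)\,ds
\le w^2\eta^3\varphi(y-h)\Big\{-\frac1{15}+\frac{2L}{|w|}\eta(1+d)^3e^{\eta d}\Big\}.
$$

**Proof.** Write $\varphi(y+su-h)=\varphi(y-h)U(s)$, where $U(s)=\exp\{su'(h-y)-s^2/2\}$. On $|s|\le\eta$ we have $|U'|\le(1+d)e^{\eta d}$ and $|U''|\le(1+d)^2e^{\eta d}$. After division by $\varphi(y-h)$, the integral is
$$
\int\{f^2+2f(\gamma s+w|s|)\}U\,ds+2\{g(y)-g(h)\}\int fU\,ds .
$$
With $U$ replaced by 1, the first term is at most $-w^2\eta^3/15$ by (A.2). We have $|w|\le L$, $|\gamma s+w|s||\le L|s|$ and $\int|\chi|\le(2/15)^{1/2}$. The replacement therefore changes the first term by at most $L|w|\eta^4(1+d)e^{\eta d}$. Since $\int f=\int sf=0$ and $|g(y)-g(h)|\le Ld$, Taylor's formula bounds the second term by $L|w|\eta^4d(1+d)^2e^{\eta d}$. ∎

**Proof of Theorem 1** Let $g(x)=a'x+\sum_jw_j|u_j'x|$, which is $L$-Lipschitz by (A.1). The vector $h_n=(\sqrt n\,\beta_{21,n}'\Sigma^{-1/2},0)'$ satisfies $u_j'h_n=t_{nj}$. The errors $e_q,e_s$ are continuous in $t$ and bounded by $L(1+\|Z\|)$, and $G$ is continuous in $t$. It therefore suffices to treat $t_j=u_j'h$ for a finite vector $h$. Then $e_q=g(X)-g(h)$ with $X=h+Z$. Projecting on the span of $a,u_1,\dots,u_m$, we may assume that the dimension is at most $m+1$.

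Put $\kappa=(1-\mu)/8$ and $R=\max(\Lambda,D)$. Then $\kappa\Lambda\ge125m$ and $G=w_*^2R^{-28}e^{-(1-4\kappa)D^2/2}$.

*Step 1. Decomposition into segments.* Fix $j$ and write $x=y+su_j$ with $y\in u_j^\perp$. Then $z_j=s$, and $r_j$ is the distance from $y$ to $\bigcup_{l\ne j}(u_j^\perp\cap u_l^\perp)$. In particular, $r_j$ and $\eta_j$ depend only on $y$. Also, $D$ is the distance from $h$ to the union of all such pairwise intersections.

For $l\ne j$ we have $|u_l'y|\ge(1-\mu^2)^{1/2}r_j\ge3\eta_j$. On the segment $|s|<\eta_j$, therefore, no other $z_l$ changes sign, and $|z_j|$ is strictly the smallest of the $|z_l|$. It follows that the $m$ summands of $e_s-e_q$ have disjoint supports. Hence $\mathbb Ee_s^2-\mathbb Ee_q^2$ is the sum over $j$ of the integral over $y\in u_j^\perp$ of the left side of Lemma 2.

Call $y$ *remote* if $1+d>\Lambda(1+r_j)$, where $d=\|y-h\|$. If $y$ is not remote, then $\eta_j(1+d)^3\le1/\Lambda$. Since $2eN/\Lambda<1/30$, its contribution is at most
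$$
-w_j^2\eta_j^3\varphi(y-h)/30. \tag{A.3}
$$

*Step 2. The loss from remote points.* If $y$ is remote, then $d>\Lambda-1$ and $r_j\le d/\Lambda$. As $D\le d+r_j$,
$$
d\ge(1-1/\Lambda)R. \tag{A.4}
$$
By Lemma 2 its contribution is at most $2L^2e^{4d}\varphi(y-h)$. From (A.4) and $\kappa\Lambda\ge11$,
$$
4d-d^2/2\le-(1-2\kappa)R^2/2-\kappa d^2/2. \tag{A.5}
$$
Integrating over the $m$ hyperplanes, the remote points contribute at most $2mL^2\kappa^{-m/2}e^{-(1-2\kappa)R^2/2}$. The ratio of this bound to $G$ is at most
$$
N^2\kappa^{-m/2}R^{28}e^{-\kappa R^2}\le R^{30+m/2}e^{-125mR}\le1 .
$$

*Step 3. The gain.* A pair $(j,l)$ attaining $D$ satisfies $t_j^2+t_l^2\le(1+\mu)D^2$. We may thus assume $t_j^2\le(1-4\kappa)D^2$. Let $h^\circ$ be the projection of $h$ on $u_j^\perp$, so that $r_j(h^\circ)\le D$. On $u_j^\perp$, the function $\varphi(y-h)$ is $\varphi(t_j)$ times the standard normal density centered at $h^\circ$.

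Under this density, $\|y-h^\circ\|>2\sqrt m$ has probability at most $1/4$ by Markov's inequality. The event $r_j<1/(4m)$ has probability at most $1/4$, because $r_j$ is the smallest absolute value among $m-1$ normal variables of unit variance. On the remaining set, which has probability at least $1/2$,
$$
d\le(1-2\kappa)R+2\sqrt m<(1-1/\Lambda)R,\qquad
\eta_j\ge\frac{1}{4m\Lambda^4(1+D+2\sqrt m)^4}\ge R^{-9}.
$$
By (A.4) these points are not remote. By (A.3) they contribute at most $-w_*^2R^{-27}\varphi(t_j)/60\le-2G$. All other non-remote contributions are nonpositive. Adding the bound from Step 2 gives $\mathbb Ee_s^2-\mathbb Ee_q^2\le-G$. ∎

**Lemma 3** *For $m$ large enough, depending on $\epsilon$, we have $\theta\le C/(\epsilon\sqrt{\log m})$ and $|q|+|q'|\le m^{\epsilon/8}$. Moreover, for $Z\sim N(0,1)$ and all $t$,*
$$
|\mathbb Eq(t+Z)-b(t)|\le\theta\, b(t)1\{t\ne0\}+1/m .
$$

**Proof.** The integral defining $M$ gives $c(1+|t|)^{-2}\le M(t)\le C(1+|t|)^{-2}$ and $|M'(t)|\le C(1+|t|)^{-3}$ for $t\ne0$. Hence $|M(t-s)-M(t)|\le C|s|(1+|s|)^2M(t)$. Since $J$ has a finite third absolute moment, $|M_\lambda/M-1|\le C/\lambda$ for $\lambda\ge1$. This bounds $\theta$, and $F(0)=b(0)$ by construction.

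The Fourier transform of $M_\lambda$ is bounded by $\int M$ and supported on $[-\lambda,\lambda]$. Multiplication by $\varphi$ convolves it with $e^{-s^2/2}$, so
$$
|\tilde F(s)|\le C\lambda e^{-s^2/2+\lambda|s|}.
$$
As $e^{\lambda T}=m^{\epsilon/10}$, (2.5) gives $|q|+|q'|\le C\lambda T^2m^{\epsilon/10}\le m^{\epsilon/8}$. Finally, $\mathbb Eq(t+Z)=(2\pi)^{-1}\int_{-T}^T\tilde F(s)e^{ist}ds$. By Fourier inversion this differs from $F(t)$ by at most $C\lambda m^{-2+\epsilon/10}\le1/m$. ∎

**Proof of Theorem 2** We work with the limiting errors of Lemma 1. Constants depend only on $(\epsilon,\mu_0,p)$, and $m$ is large enough that $\theta\le1/4$.

*Step 1. An event on which the correction does no harm.* Let $\nu=(1-\mu_0)^{1/2}$ and $V=\sum_j|w_j|(\nu-|z_j|)_+$. By (A.1) and Lemma 3, each of $e_q,\hat S,\hat S_+,V$ is an $Lm^{\epsilon/8}$-Lipschitz function of $Z$. Let $\mathcal E$ be the event that all four are within $\tau$ of their means. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) states that an $L_0$-Lipschitz function of $Z$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L_0^2)}$. Thus
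$$
P(\mathcal E^c)\le8\exp(-m^{\epsilon/4}/2). \tag{A.6}
$$
We have $|e_s-e_q|\le L\le\tau$ and $\sum_j|w_j|/m\le\tau$. On $\mathcal E$, Lemma 3 then gives
$$
|e_s-S|\le2\tau,\qquad|\hat S-S|\le\theta S_*+2\tau,\qquad|\hat S_+-S_+|\le\theta S_++2\tau .
$$
The last inequality implies $S_+\le2|\hat S_+|+4\tau$. Consequently, on $\mathcal E$,
$$
|e_s-\hat S|\le\theta S_*+4\tau\le\Gamma\le C(\theta S_++\tau). \tag{A.7}
$$
If $\xi>0$, then $|\hat S|\ge2\Gamma$, so $|e_s|\ge\Gamma\ge|e_s-\hat S|$. Since $e_c$ is a convex combination of $e_s$ and $e_s-\hat S$, we conclude that $|e_c|\le|e_s|$ on $\mathcal E$.

*Step 2. Proof of (i).* The loss can increase only on $\mathcal A=\mathcal E^c\cap\{D(z)\le3\}$. If $D=D(t)=\infty$, this event is empty and Theorem 1 gives (i). Otherwise, $D(z)\le3$ requires the projection of $Z$ on the span of some pair $u_j,u_l$ to have length at least $D-3$. Therefore
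$$
P\{D(z)\le3\}\le m^2e^{-(D-3)_+^2/2}\le m^2e^{3D-D^2/2}. \tag{A.8}
$$
Everywhere, $|\hat S|\le Lm^2$ and $|e_s|\le L(1+\|Z\|)$, so $e_c^2-e_s^2\le3L^2m^4(1+\|Z\|)$. We may again take $Z$ of dimension at most $m+1$. With $\kappa=(1-\mu_0)/8$, Hölder's inequality gives
$$
\mathbb Ee_c^2-\mathbb Ee_s^2\le CL^2m^5P(\mathcal A)^{1-\kappa}\le CL^2m^5P(\mathcal E^c)^\kappa P\{D(z)\le3\}^{1-2\kappa}.
$$
On the other hand, $G\ge w_*^2\Lambda^{-28}(1+D)^{-28}e^{-(1-4\kappa)D^2/2}$, where $\Lambda\le Cm^p$ and $L/w_*\le m^p$. By (A.6) and (A.8),
$$
\frac{\mathbb Ee_c^2-\mathbb Ee_s^2}{G}\le Cm^{7+30p}e^{-\kappa m^{\epsilon/4}/2}\sup_{D\ge0}(1+D)^{28}e^{3D-\kappa D^2}.
$$
The right side is at most $1/2$ for large $m$. Theorem 1 now gives (i).

*Step 3. Proof of (ii) and (iii).* By (A.6) and the Cauchy–Schwarz inequality, $\mathbb E[e_c^2;\mathcal E^c]\le CL^2$. On $\mathcal E$, at least one of the following cases occurs.

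(a) $\xi=1$. Then $|e_c|\le\theta S_*+4\tau$ by (A.7).

(b) $D(z)>2$. Then at most one $|z_j|$ is below $\nu$, so $V\le L$ and $\mathbb EV\le2\tau$. For finite $t_j$,
$$
\mathbb E(\nu-|z_j|)_+=\varphi(t_j)\int(\nu-|x|)_+e^{-x^2/2}\cosh(t_jx)\,dx\ge c\varphi(t_j),
$$
and $b\le2\varphi$. Hence $S_+\le C\tau$, and $|e_c|\le|e_s|\le C\tau$.

(c) $|\hat S|<3\Gamma$. Then $|e_c|\le|e_s|\le4\Gamma\le C(\theta S_++\tau)$. If also $|S|\ge S_+/2$, we obtain $S_+/2\le|e_s|+2\tau\le C(\theta S_++\tau)$. For large $m$ this forces $S_+\le C\tau$, and so $|e_c|\le C\tau$.

Since $\tau^2\le m^\epsilon L^2$ and $\theta^2\le C/\log m$, both bounds follow. ∎

**Proof of Theorem 3** Let the distinct hyperplanes be $u_j^\perp$, with $\|u_j\|=1$. There are at least two, and we define $r_j(y)$ as in the proof of Theorem 1. Call the connected components of $\{y\in u_j^\perp:r_j(y)>0\}$ facets. Let $w_j(y)$ be half the jump in the slope of $g$ in direction $u_j$ at $y$. It is constant on each facet, and we call a facet active if it is nonzero there. For large $\Lambda$, put
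$$
\eta_j(y)=\frac{\min\{r_j(y),1\}}{\Lambda^4(1+\|y\|)^3},\qquad
f(y+su_j)=w_j(y)\eta_j(y)\chi\{s/\eta_j(y)\}\quad\text{for }|s|<\eta_j(y),
$$
and let $f=0$ elsewhere. As before, the segments are disjoint and each crosses only one hyperplane.

Every half-space $\{v'x>0\}$ meets an active facet. Otherwise, joining its cells by segments that avoid the pairwise intersections would show that $g$ is linear on it. By compactness of the sphere, there are $c_0\in(0,1)$ and finitely many unit vectors $y_i$ in active facets with $\max_iv'y_i\ge c_0$ for every unit $v$. Put $\kappa=c_0^2/4$ and $R=\max(\Lambda,\|h\|)$.

Call $y$ remote if $1+\|y-h\|>\Lambda(1+\|y\|)$. For large $\Lambda$, the arguments for (A.3)–(A.5) apply with $\|y\|$ and $\|h\|$ in place of $r_j$ and $D$. The remote points contribute at most $Ce^{-(1-2\kappa)R^2/2}$ to the risk difference.

Choose $i$ with $h'y_i\ge c_0\|h\|$, and let $y^*=\max(c_0\|h\|,1)y_i$. Then $\|y^*-h\|\le(1-4\kappa)^{1/2}R+1$. Since facets are cones, a disc of fixed small radius around $y^*$ lies in the same facet, with $r_j$ bounded below on it. For large $\Lambda$, its points satisfy $\|y-h\|\le(1-3\kappa)^{1/2}R$ and $\eta_j\ge cR^{-7}$. They are not remote, and they contribute at most $-cR^{-21}e^{-(1-3\kappa)R^2/2}$. The constants depend only on $g$ and the arrangement. For large $\Lambda$ this gain exceeds the remote contribution for every $R\ge\Lambda$. ∎

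**Proof of Theorem 4** (i) The component of $a'(X-h)$ orthogonal to $u$ is centered and independent of $u'X$. It does not affect the risk difference when we add a function of $u'X$. After rescaling and a possible change of sign, it suffices to treat $X\sim N(t,1)$ and $g(t)=\gamma t+|t|$, with $\gamma\ge0$ and $\gamma\ne1$.

Let $r=4$ if $\gamma<1$ and $r=3$ if $\gamma>1$, so that $x^rg(x)\ge|1-\gamma||x|^{r+1}$ for all $x$. Put
$$
\phi(s)=\{1-(s-1/10)^2\}_+^5,\qquad \chi_1=(-1)^r\phi^{(r)},\qquad \Phi(\lambda)=\int\phi(s)e^{\lambda s}ds .
$$
Integration by parts gives $\int\chi_1e^{\lambda s}ds=\lambda^r\Phi(\lambda)$ and $\int\chi_1g=2(-1)^r\phi^{(r-2)}(0)<0$. For $\delta,\eta\in(0,1)$, add $f(X)=\delta\eta\chi_1(X/\eta)e^{X^2/2}$ to $g(X)$. With $\lambda=\eta t$, the change in risk is at most
$$
2\delta\eta^3\varphi(t)\left\{\int(\chi_1g+\delta\chi_1^2)e^{\lambda s}ds-\eta^{-2}|1-\gamma||\lambda|^{r+1}\Phi(\lambda)\right\}.
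$$
Choose $\delta$ and $\lambda_0>0$ so that the integral is negative for $|\lambda|\le\lambda_0$. At the ends of their common support, $\phi$ vanishes to order 5 and $\chi_1$ to order $5-r$. The integral is therefore at most $C(1+|\lambda|)^r\Phi(\lambda)$ for all $\lambda$. For small $\eta$, the expression in braces is then also negative for $|\lambda|\ge\lambda_0$.

(ii) The coordinates orthogonal to $u$ act only as randomization. By Jensen's inequality it suffices to show that $X_+$ is admissible for $t_+$ when $X\sim N(t,1)$. Suppose $X_+ +f(X)$ has risk no larger at every $t$. For $t<0$ this means
$$
\int\{x_++f(x)\}^2e^{tx}\varphi(x)\,dx\le\int x_+^2e^{tx}\varphi(x)\,dx .
$$
Letting $t\to-\infty$ shows that $f=0$ almost everywhere on $x<0$.

We finish with the method of Blyth (1951). For $s\in(0,1)$, use the weight $\pi(t)=e^{-st}$ on $t\ge0$ and $\pi(t)=e^{st+t^2/2}$ on $t<0$. For $x>0$, the two parts give the marginals
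$$
p_+(x)=\int_0^\infty\varphi(x-t)e^{-st}dt,\qquad p_-(x)=\frac{\varphi(x)}{x+s}.
$$
Integration by parts gives $\int(x-t_+)\varphi(x-t)\pi(t)\,dt=s\{p_+(x)-p_-(x)\}$. The risk of $X_+$ is $\pi$-integrable, and $\mathbb E_tf^2$ is at most four times that risk. Fubini's theorem therefore applies to the risk difference and yields
$$
\int_0^\infty f^2(p_++p_-)+2s\int_0^\infty f(p_+-p_-)\le0 .
$$
By the Cauchy–Schwarz inequality, $\int_0^\infty f^2(p_++p_-)\le4s^2\int_0^\infty(p_++p_-)\le8s$. Since $p_+$ is positive and increases as $s\downarrow0$, we conclude that $f=0$ almost everywhere. ∎

## References

Blumenthal, S. and Cohen, A. (1968). Estimation of the larger of two normal means. *J. Amer. Statist. Assoc.* 63, 861–876.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

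Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 1012–1041.

Chakraborty, B., Murphy, S. and Strecher, V. (2010). Inference for non-regular parameters in optimal dynamic treatment regimes. *Stat. Methods Med. Res.* 19, 317–343.

Fan, Y., He, M., Su, L. and Zhou, X.-H. (2018). A smoothed Q-learning algorithm for estimating optimal dynamic treatment regimes. Manuscript, July 5, 2018.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica* 80, 1769–1790.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60, 505–531.

Laber, E. B., Lizotte, D. J., Qian, M., Pelham, W. E. and Murphy, S. A. (2014). Dynamic treatment regimes: technical challenges and applications. *Electron. J. Stat.* 8, 1225–1272.

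Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 221–253.

Meisami, A. (2026). Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476.

Moodie, E. E. M. and Richardson, T. S. (2010). Estimating optimal dynamic regimes: correcting bias under the null. *Scand. J. Stat.* 37, 126–146.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. In *Proceedings of the Second Seattle Symposium in Biostatistics*, 189–326. Springer.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34, 751–768.

Shao, P. Y.-S. and Strawderman, W. E. (1994). Improving on the James–Stein positive-part estimator. *Ann. Statist.* 22, 1517–1538.

Song, R., Wang, W., Zeng, D. and Kosorok, M. R. (2015). Penalized Q-learning for dynamic treatment regimens. *Statist. Sinica* 25, 901–920.

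Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2026). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. arXiv:2112.15591.
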